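# Matrix factorisation and the recovery of high-dimensional latent positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an unknown kernel induces a flat metric, latent positions can be recovered from a graph or similarity matrix by factorising it and unfolding the resulting manifold. Existing guarantees for unfolding need a number of nodes $n$ exponential in the latent dimension $d$. We show that far fewer suffice. Over a nonparametric class of kernels and latent distributions, with $d\to\infty$, consistent recovery from a dense graph is possible exactly when $d=n^{o(1)}$. For smooth, strongly log-concave latent distributions and $d\ge\log^2n$, the minimax error is of order $\log d/\log n$. The main tool is a rigidity inequality for flat manifolds whose constant does not depend on $d$. The exponential cost survives in computation: if exponentially hard local one-way functions exist, accurate recovery over the same class takes $2^{\Omega(d)}$ operations.

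## 1 Introduction

Suppose that a symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ depends on hidden points $Z_1,\dots,Z_n\in\mathbb R^d$ through
$$\mathbf A^{ij}=f(Z_i,Z_j)+\mathbf E^{ij},\tag{1}$$
where $f$ is an unknown nonnegative-definite kernel and $\mathbf E$ is noise. The task is to recover the points.

Whiteley, Gray and Rubin-Delanchy [1] explained why this can be done. A spectral embedding of $\mathbf A$ lies near the image $\mathcal M$ of the feature map $\phi$ of $f$. Lengths on $\mathcal M$ are latent lengths in the metric $\mathbf H_z=(\partial_{x_i}\partial_{y_j}f(z,z))_{ij}$. For translation invariant and additive kernels this metric is Euclidean in suitable coordinates, which Isomap [2] can then be expected to find.

They take $d\ll n$, observe that Isomap needs densely spaced points, and suggest that a more integrated treatment of the two steps could estimate much better. We ask how large $d$ can be. Once $d\gg\log n$, every point of a Gaussian sample is almost as far from its nearest neighbour as from a typical point. There are no short edges from which to build geodesics, and flatness, a local property, appears to be of no use.

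The available theory agrees with this impression. Bounds for Isomap [3], and the minimax theory of its noiseless model [4], are in terms of the covering radius of the sample, which decays like $n^{-1/d}$. Results for unknown functions of geodesic distance also have exponents of order $1/d$ [5, 6]. High-dimensional recovery is known for kernels that are functions of an inner product [7, 8]. There a linear spectral method already finds the positions, and no unfolding is needed.

**Our contribution and precursors.** We prove that polynomially many nodes give any fixed accuracy in high dimension, with both the kernel and the latent distribution unknown (Theorem 2). For regular latent distributions we determine the minimax rate (Theorems 2 and 3). Under a cryptographic hypothesis, no algorithm taking time $2^{o(d)}$ shares this guarantee (Theorem 4). To our knowledge, these are the first recovery guarantees for a nonparametric class of flat manifolds with a sample size subexponential in the intrinsic dimension.

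The main ingredient, Theorem 1, says that two flat manifolds which are close on average have nearly the same coordinates. Its closest precursor is the work of Buchholz and Schölkopf [10]. They use the Friesecke–James–Müller estimate [9] to prove approximate identifiability of near-isometries, given the exact distribution and with constants depending on $d$. Our proof uses a weighted Korn inequality of the kind studied in [11], and a matrix Poincaré argument of the kind in [12].

We combine this with Hermite truncation, a standard tool for learning Lipschitz functions (see [13]), and a transport estimate of Kolesnikov [14]. The estimator is an idealised isometric autoencoder [15]. Hardness of supervised learning on manifolds was shown in [16]. Our hardness result concerns the coordinates themselves, and its hashing step adapts ideas from [18, 19].

## 2 Proposed method and its rationale

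### 2.1 Spectral embedding, as estimating $\phi(Z_i)$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We will assume that the latent distribution is the image of $\gamma$ under a Lipschitz map $T$. Flatness then forces $\phi\circ T$ to be close in $L^2(\gamma)$ to a polynomial of degree $k$, with an error bound that depends on $k$ but not on $d$. Most of the mass of $\mathcal M$ therefore lies near a subspace of dimension $\binom{d+k}{k}$, even when $f$ has infinite rank.

We measure the noise by an effective sample size $N\le n$ with $\|\mathbf E\|_{\rm op}\le n/\sqrt N$, and set
$$k=\Big\lfloor\frac{\log N}{8\log d}\Big\rfloor,\qquad p=\binom{d+k}{k}\le N^{1/4}.\tag{2}$$
Let $\hat X_1,\dots,\hat X_n$ be the rows of $\hat{\mathbf X}=\hat{\mathbf U}|\hat{\mathbf S}|^{1/2}$, formed from the $2p$ eigenpairs of $\mathbf A$ of largest magnitude. We regard $\mathbb R^{2p}$ as the first $2p$ coordinates of $\ell_2$.

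### 2.2 Isometric autoencoding, as estimating $Z_i$

A *candidate* is a triple $(\tilde\phi,\tilde T,\tilde\Psi)$ arising from a model that satisfies the assumptions of Section 3.1. Here $\tilde\phi$ is a feature map, $\tilde T$ generates the latent distribution, and $\tilde\Psi:\ell_2\to\mathbb R^d$ is a Lipschitz extension of $\tilde\phi^{-1}$. Its *signature* is the projection of $\tilde\phi\circ\tilde T$ onto polynomials of degree at most $k$.

Signatures with values in $\mathbb R^{2p}$ have $2p^2$ coefficients. A net of them gives a finite dictionary $\mathcal D$ of candidates, specified in Appendix A.2.

> **Algorithm 1** (isometric autoencoding)
>
> **input** $\hat X_1,\dots,\hat X_n$
>
> 1. Choose $(\tilde\phi,\tilde T,\tilde\Psi)\in\mathcal D$ minimising $\sum_i|\hat X_i-\tilde\phi(\tilde\Psi(\hat X_i))|^2$.
> 2. Set $\hat Z_i=\tilde\Psi(\hat X_i)$.
>
> **return** $\hat Z_1,\dots,\hat Z_n$ (or zeros, if $k=0$)

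The dictionary is too small to overfit, so the selected manifold is close to $\mathcal M$ on average. What has to be proved is that a small reconstruction error forces the coordinates to be right.

## 3 Theory

### 3.1 Setup and assumptions

We write $|\cdot|$ for the norms of $\mathbb R^d$ and $\ell_2$, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The $L^2(\mu)$ norm is $\|\cdot\|_\mu$, with the Frobenius norm used pointwise for matrices and tensors. Fix $K\ge1$ and $d\ge2$. Unless stated otherwise, $C,c>0$ depend only on $K$.

A *model* consists of a probability measure $\mu$ on $\mathbb R^d$ and a kernel $f(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi:\mathbb R^d\to\ell_2$ is $C^2$ and $|\phi|\le1$. Every nonnegative-definite $C^4$ kernel bounded by one has this form. The $Z_i$ are independent with law $\mu$. We use units in which latent coordinates, and geodesic distances between typical points, are both of order one.

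**Assumption 1.** There is a set $\mathcal Z$ with $\mu(\mathcal Z)\ge1/K$ such that $|x-y|\le K\sqrt d\,|\phi(x)-\phi(y)|$ for $x,y\in\mathcal Z$.

Call a $C^2$ map $\Phi:\mathbb R^d\to\ell_2$ *$K$-flat* if, at every point and for all $v$,
$$D\Phi^\top D\Phi=I,\qquad\sum_{j=1}^d|D^2\Phi(v,e_j)|^2\le K^2|v|^2.$$

**Assumption 2.** The map $\sqrt d\,\phi$ is $K$-flat.

**Assumption 3.** The law $\mu$ is the image of $\gamma$ under a $K$-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$, and has a density bounded by $K^d$.

Assumption 1 quantifies the injectivity required in [1]. Assumption 2 says that $\mathbf H_z=I/d$, so the intrinsic distance is $|x-y|/\sqrt d$. It also bounds the curvature of $\mathcal M$, averaged over one of its two directions. Assumption 3 implies the Poincaré inequality $\operatorname{Var}_\mu g\le K^2\|\nabla g\|_\mu^2$.

We call $\mu$, and the model, *regular* if $\mu=e^{-V}dz$ with $V$ smooth and $K^{-1}I\preceq\nabla^2V\preceq KI$. Regular laws satisfy Assumption 3, by Caffarelli's contraction theorem [20] and comparison with a Gaussian at the mode.

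Error is measured by
$$\operatorname{err}(\hat Z,Z)=\min_{Q\in O(d),\,b\in\mathbb R^d}\Big(\frac1{nd}\sum_{i=1}^n|Q\hat Z_i+b-Z_i|^2\Big)^{1/2}.$$
Allowing every $d\times d$ matrix $Q$ gives the smaller loss $\operatorname{err}_{\rm aff}$. The trivial estimator has error of order one.

### 3.2 Reconstruction error in $\mathcal M$ and position error in $\mathcal Z$

For $\psi:\mathbb R^d\to\mathbb R^d$, put $\Delta(\psi)=\min_{Q\in O(d),b}\|Q\psi+b-\mathrm{id}\|_\mu$.

**Theorem 1.** *Let $\Phi,\tilde\Phi$ be $K$-flat and let $\psi$ be $K$-Lipschitz.*

*(a) If Assumption 3 holds and $\|\Phi-\tilde\Phi\circ\psi\|_\mu\le\eta\sqrt d$ with $0<\eta\le1/2$, then $\Delta(\psi)\le C\sqrt{d/\log(1/\eta)}$.*

*(b) If $\mu$ is regular, then $\Delta(\psi)\le C\|\Phi-\tilde\Phi\circ\psi\|_\mu$.*

All proofs are in the appendix. The idea here is as follows. Integration by parts shows that the two tangent spaces are close on average. The second derivatives of a flat parametrisation are normal to its tangent space. The matrix comparing the two tangent frames can therefore change only at a speed proportional to the angle between those spaces, and the Poincaré inequality makes it nearly constant.

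### 3.3 Recovery of the latent positions

**Theorem 2.** *Let Assumptions 1–3 hold and let $d\le N\le n$. With probability at least $1-C/n$ over the $Z_i$, the following hold for the output of Algorithm 1, simultaneously for all symmetric $\mathbf E$ with $\|\mathbf E\|_{\rm op}\le n/\sqrt N$.*

*(a) $\operatorname{err}(\hat Z,Z)\le C\big[\log\big(2+\min\{d,\log N/\log d\}\big)\big]^{-1/2}$.*

*(b) If the model is regular, then*
$$\operatorname{err}(\hat Z,Z)\le C\Big(\frac{\log d}{\log N}+\frac1{\sqrt d}\Big).$$

For regular models, $N=d^{C/\varepsilon}$ thus gives error $\varepsilon$ whenever $d\ge C/\varepsilon^2$. No eigengap, finite rank or independence of the noise is needed. For a graph with independent edges of probability $\rho f(Z_i,Z_j)$ and $n\rho\ge\log n$, the adjacency matrix divided by $\rho$ satisfies the noise condition with $N=cn\rho$, with high probability [21, Thm 5.2].

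**Theorem 3.** *There are absolute constants $K_0,n_0,c>0$ with the following property. Let $K\ge K_0$, $n\ge n_0$ and $\log^2n\le d\le cn$. Observe a graph with conditionally independent edges of probability $f(Z_i,Z_j)$. For every estimator there is a regular model satisfying Assumptions 1–3, with $0\le f\le1$, under which*
$$\mathbb P\Big(\operatorname{err}_{\rm aff}(\hat Z,Z)\ge c\,\frac{\log d}{\log n}\Big)\ge\frac13.$$

In this range $d^{-1/2}\le1/\log n$. Hence, for dense graphs, **the minimax rate over regular models is $\log d/\log n$**, under either loss. Moreover, if $d\to\infty$ with $d\le cn$, uniformly consistent recovery under Assumptions 1–3 is possible **if and only if $d=n^{o(1)}$**.

### 3.4 The computational cost of recovery

Algorithm 1 is an exhaustive search. The following hypothesis implies that it has no fast substitute. It is the exponential form of a conjecture going back to Goldreich [17]; see also [18].

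**Hypothesis L.** There are $\lambda\ge1$ and $\alpha>0$ such that, for all large $d$, some $F:\{0,1\}^d\to\{0,1\}^m$ with $m\le\lambda d$ has two properties. Each output bit depends on at most $\lambda$ input bits. For uniform $s$, no circuit of size $2^{\alpha d}$ finds a preimage of $F(s)$ with probability above $2^{-\alpha d}$.

**Theorem 4.** *Under Hypothesis L there are constants $K,\varepsilon,c>0$ with the following property. For all large $d$ there is a model satisfying Assumptions 1–3, with $\mu=\gamma$ and $0\le f\le1$, such that for every $n\ge Kd$, no circuit of size $2^{cd}$ given the graph attains $\operatorname{err}_{\rm aff}\le\varepsilon$ with probability at least $1-\varepsilon$.*

The circuit may depend on the model, so knowing the kernel does not help. Under the hypothesis, throughout $\log n\ll d=n^{o(1)}$, consistent recovery is possible but cannot be achieved in time polynomial in $n$.

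## 4 Examples

**Translation invariant kernels.** Let $f(x,y)=\int\cos\langle\omega,x-y\rangle\,\nu(d\omega)$, where $\nu$ has mass at most one. Choose linear coordinates in which $\int\omega\omega^\top d\nu=I/d$. Assumption 2 then reads $\int|\omega|^2\omega\omega^\top d\nu\preceq K^2I/d$, which holds in particular if $\nu$ is supported in the ball of radius $K$.

One example is $\frac12+\frac1{2d}\sum_j\cos(\sqrt2(x_j-y_j))$, with $\mu$ uniform on $[-2,2]^d$. This is a $d$-dimensional version of the simulation in [1], and satisfies Assumptions 1–3 with an absolute $K$.

Another is $\exp(-\sigma|x-y|^2/2d)$, whose feature map satisfies
$$D\phi^\top D\phi=\frac\sigma dI,\qquad|D^2\phi(v,w)|^2\le\frac{3\sigma^2}{d^2}|v|^2|w|^2.\tag{3}$$
With $\sigma=1$ and $\mu=\gamma$ it gives a regular model, taking for $\mathcal Z$ the ball of radius $2\sqrt d$.

**Additive kernels.** Let $f=d^{-1}\sum_jf_j(x_j,y_j)$ with $f_j\le1$. The monotone transformations of [1, Prop. 3] parametrise the feature curve of each $f_j$ by arc length. Assumption 2 holds if these curves are defined on $\mathbb R$ with curvature at most $K$. Assumption 1 holds if their inverses are $K$-Lipschitz over the sides of a box carrying $\mu$.

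**Points on a flat manifold.** If $\chi$ is any $K$-flat map, then by (3) the kernel $\exp(-|\chi(x)-\chi(y)|^2/2d)$ satisfies Assumption 2 with constant $K+2$. Our results therefore include Isomap's original problem, in which the points $\chi(Z_i)$ are observed directly.

## 5 Conclusion

A flat kernel metric determines the latent positions long before the sample is dense enough to approximate geodesics. The statistical limit is $d=n^{o(1)}$. Under Hypothesis L, however, no polynomial-time method works over the whole class once $d\gg\log n$, so fast methods in that range must use additional structure.

There are several limitations. The estimator needs $d$, $K$ and a bound on the noise. The bounds do not tend to zero for fixed $d$, where Assumption 1 permits overlaps of positive mass. We do not claim that Theorem 2(a) is sharp, and for graphs the rates are matched only when the degree is polynomial in $n$. Curved latent spaces, such as the spheres in [1], are not covered.

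## Appendix A: Theory

### A.1 Supporting results and proof of Theorem 1

Call a family of operators $(M_i)_{i\le d}$ *$a$-bounded* if $\sum_iM_i^\top M_i\preceq a^2I$ and $\sum_iM_iM_i^\top\preceq a^2I$. The property is preserved by transposition and by multiplication on either side by a contraction. Bounds add under sums, and $(\sum_jL_{ji}M_j)_i$ is $a\|L\|_{\rm op}$-bounded.

**Lemma 1.** *If $(M_i)$ is $a$-bounded then, whenever the products are defined,*
$$\sum_i\|M_iY\|_{\rm F}^2\le a^2\|Y\|_{\rm F}^2,\qquad\sum_i\|YM_i\|_{\rm F}^2\le a^2\|Y\|_{\rm F}^2,$$
$$\Big\|\sum_iM_i^\top YM_i\Big\|_{\rm F}\le a^2\|Y\|_{\rm F},\qquad\sum_i\|BM_i^\top B\|_{\rm F}^2\le a^2\|B^\top B\|_{\rm F}^2.$$

*Proof.* The first two follow by taking traces. The others follow from these by Cauchy–Schwarz, because $\langle M_i^\top YM_i,W\rangle=\langle YM_i,M_iW\rangle$ and $\|BM_i^\top B\|_{\rm F}^2=\langle BB^\top M_i,M_iB^\top B\rangle$. ∎

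**Lemma 2.** *If $\Phi$ is $K$-flat and $J=D\Phi$, then $J^\top\partial_iJ=0$ and $(\partial_iJ)$ is $K$-bounded.*

*Proof.* Write subscripts for derivatives. The array $\langle\Phi_{ij},\Phi_l\rangle$ is symmetric in $i,j$ and antisymmetric in $j,l$, so it vanishes. Next,
$$\langle\Phi_{ii},\Phi_{jj}\rangle-|\Phi_{ij}|^2=\partial_j\langle\Phi_{ii},\Phi_j\rangle-\partial_i\langle\Phi_{ij},\Phi_j\rangle=0.$$
For $C^2$ maps the first equality holds in distributions, by mollification, so the continuous left side vanishes everywhere.

The bound on $\sum_i\partial_iJ^\top\partial_iJ$ is part of the definition. For the other, fix a unit vector $y$ and let $W_{ij}=\langle\Phi_{ij},y\rangle$. We need $\|W\|_{\rm F}\le K$. Rotate the coordinates so that $W=\operatorname{diag}(w_i)$. Then
$$\|W\|_{\rm F}^4\le\Big|\sum_iw_i\Phi_{ii}\Big|^2=\sum_{i,j}w_iw_j|\Phi_{ij}|^2\le\sum_iw_i^2\sum_j|\Phi_{ij}|^2\le K^2\|W\|_{\rm F}^2.\qquad∎$$

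**Lemma 3.** *Let $\nu=e^{-V}dz$ be a probability measure with finite second moment, with $V$ smooth and $\nabla^2V\preceq\beta I$. For Lipschitz $u:\mathbb R^d\to\ell_2$ and a bounded Lipschitz field $M$ of operators $\mathbb R^d\to\ell_2$,*
$$\Big|\int\langle Du,M\rangle\,d\nu\Big|\le\|u\|_\nu\big(\|DM\|_\nu^2+\beta\|M\|_\nu^2\big)^{1/2}.$$

*Proof.* For a vector field $m\in C_c^\infty$, let $\nabla^*m=\langle\nabla V,m\rangle-\operatorname{div}m$, the adjoint of the gradient in $L^2(\nu)$. Since $\partial_i\nabla^*m=\nabla^*\partial_im+(\nabla^2V\,m)_i$,
$$\int(\nabla^*m)^2d\nu=\int\big(\operatorname{tr}[(Dm)^2]+\langle\nabla^2V\,m,m\rangle\big)d\nu.\tag{4}$$
This gives the claim for scalar $u$ and such $m$. It extends to bounded Lipschitz $m$ by cutting off and mollifying. Sum over the rows of $M$ and use Cauchy–Schwarz. ∎

**Lemma 4.** *If $\mu$ is regular and $v\in H^1(\mu;\mathbb R^d)$, then $\|Dv-\mathbb E_\mu Dv\|_\mu\le(1+2K)\|\operatorname{sym}Dv\|_\mu$.*

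*Proof.* By density, take $v\in C_c^\infty$. Put $e_{jl}=\frac12(\partial_jv_l+\partial_lv_j)$ and $w_{jl}=\frac12(\partial_jv_l-\partial_lv_j)$, so that $\partial_iw_{jl}=\partial_je_{il}-\partial_le_{ij}$. Let $L=\nabla^*\nabla$. For an antisymmetric matrix field $h\in C_c^\infty$, Lemma 3 gives
$$\mathbb E\langle w,Lh\rangle=2\,\mathbb E\sum_{i,l}\sum_j\partial_je_{il}\,\partial_ih_{jl}\le2\|e\|_\mu\big(\|D^2h\|_\mu^2+K\|Dh\|_\mu^2\big)^{1/2}.$$
By (4), $\|Lh\|_\mu^2\ge\|D^2h\|_\mu^2+K^{-1}\|Dh\|_\mu^2$, so the right side is at most $2K\|e\|_\mu\|Lh\|_\mu$. The set $L(C_c^\infty)$ is dense among mean-zero functions in $L^2(\mu)$ [22]. Hence $\|w-\mathbb Ew\|_\mu\le2K\|e\|_\mu$. ∎

**Lemma 5.** *Under Assumption 3, let $\mu_s=\mu*\mathcal N(0,s^2I)$ and let $w(s)$ be the 2-Wasserstein distance from $\mu$ to $\mu_s$. For $0<\eta\le1/2$ there is $s\in[\eta^{1/2},\eta^{1/4}]$ with $w(s)\le Cs\sqrt{d/\log(1/\eta)}$.*

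*Proof.* Let $\mathcal I(r)$ be the Fisher information of $\mu_r$. The entropy of every $\mu_r$ is at least $-d\log K$. That of $\mu_1$ is at most $Cd$, as its covariance has trace at most $Cd$. De Bruijn's identity therefore gives $\int_0^1r\,\mathcal I(r)\,dr\le Cd$.

The curve $\mu_r$ solves the continuity equation with velocity $-r\nabla\log\mu_r$, so $w(s)\le\int_0^sr\sqrt{\mathcal I(r)}\,dr$ [23, Thm 8.3.1]. Thus $w(s)^2\le s\int_0^sr^2\mathcal I(r)\,dr$, and by Fubini
$$\int_0^1\frac{w(s)^2}{s^2}\frac{ds}s\le\int_0^1r\,\mathcal I(r)\,dr\le Cd.$$
The stated interval has measure $\frac14\log(1/\eta)$ for $ds/s$. ∎

**Proof of Theorem 1.** Expectations are under $\mu$, and identities between derivatives hold almost everywhere. Define
$$u=\Phi-\tilde\Phi\circ\psi,\qquad J=D\Phi,\qquad\tilde J=(D\tilde\Phi)\circ\psi,\qquad R=\tilde J^\top J,$$
$$B=J-\tilde JR,\qquad\tilde B=\tilde J-JR^\top,\qquad S=B^\top B=I-R^\top R.$$
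All these operators are contractions. Since $R$ is square, $\tilde B^\top\tilde B=I-RR^\top$ has the same eigenvalues as $S$.

By Lemma 2 and the chain and product rules, $(\partial_iJ)$, $(\partial_i\tilde J)$ and $(\partial_iB)$ are $C$-bounded. By $K$-flatness, $J$, $\tilde J$ and $B$ are $C$-Lipschitz in the Frobenius norm.

We use three identities. First, $Du=J-\tilde JD\psi$ and $\tilde J^\top B=0$, so
$$Du^\top B=S.\tag{5}$$
Second, $J^\top\partial_iJ=\tilde J^\top\partial_i\tilde J=0$, so
$$\partial_iR=(\partial_i\tilde J)^\top B+\tilde B^\top\partial_iJ.\tag{6}$$
Third, the corrected map $\psi_1=\psi+\tilde J^\top u$ has $\partial_i\psi_1=Re_i+(\partial_i\tilde J)^\top u$, so
$$\|\psi_1-\psi\|_\mu+\|D\psi_1-R\|_\mu\le C\|u\|_\mu.\tag{7}$$

Let $\bar R=\mathbb ER$ and $X=R-\bar R$, and let $Q$ be an orthogonal polar factor of $\bar R$. Using $|\sigma-1|\le|\sigma^2-1|$ for singular values,
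$$I-\bar R^\top\bar R=\mathbb ES+\mathbb EX^\top X,\qquad\|\bar R-Q\|_{\rm F}\le\|I-\bar R^\top\bar R\|_{\rm F}.\tag{8}$$
By (7) and the Poincaré inequality,
$$\Delta(\psi)\le\|u\|_\mu+K\|D\psi_1-Q\|_\mu.\tag{9}$$

*Part (a).* Put $\Lambda=\log(1/\eta)$ and take $s$ from Lemma 5. Since $u$ is $C$-Lipschitz and $\eta\le s\sqrt\eta$,
$$\|u\|_{\mu_s}\le\eta\sqrt d+Cw(s)\le Cs\sqrt{d/\Lambda}.$$
The Hessian of $-\log\mu_s$ is $s^{-2}I$ minus $s^{-4}$ times a conditional covariance, so is at most $s^{-2}I$. Let $y=\|B\|_{\mu_s}^2$. By (5) and Lemma 3 with $M=B$,
$$y\le Cs\sqrt{d/\Lambda}\,(d+y/s^2)^{1/2}.$$
As $s\le\eta^{1/4}$, this gives $y\le Cd/\Lambda$. Hence $\mathbb E\operatorname{tr}S=\|B\|_\mu^2\le(\sqrt y+Cw(s))^2\le Cd/\Lambda$.

By (6), Lemma 1 and the Poincaré inequality, $\|X\|_\mu^2\le Cd/\Lambda$. The matrix $I-\bar R^\top\bar R$ lies between $0$ and $I$, so its squared Frobenius norm is at most its trace. Thus (8) gives $\|\bar R-Q\|_{\rm F}^2\le Cd/\Lambda$. Now use (7) and (9).

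*Part (b).* Put $a=\|S\|_\mu<\infty$.

*Step 1: $a\le C\|u\|_\mu$.* Let $M=BB^\top B$. By (5), $\langle Du,M\rangle=\|S\|_{\rm F}^2$. Also $\|M\|_{\rm F}\le\|S\|_{\rm F}$, and
$$\partial_iM=(\partial_iB)S+B(\partial_iB)^\top B+BB^\top\partial_iB.$$
Lemma 1 gives $\sum_i\|\partial_iM\|_{\rm F}^2\le C\|S\|_{\rm F}^2$. Lemma 3 then yields $a^2\le Ca\|u\|_\mu$.

*Step 2: $\|X^\top X\|_\mu\le Ca$.* Let $\Gamma=\sum_i\partial_iR^\top\partial_iR$ and $\tilde\Gamma=\sum_i\partial_iR\,\partial_iR^\top$. By (6),
$$0\preceq\Gamma\preceq2B^\top\Big(\sum_i\partial_i\tilde J\,\partial_i\tilde J^\top\Big)B+2\sum_i\partial_iJ^\top\tilde B\tilde B^\top\partial_iJ.$$
So $\|\Gamma\|_{\rm F}\le C\|S\|_{\rm F}$ by Lemma 1, and the same argument applies to $\tilde\Gamma$.

The Poincaré inequality for $Xv$, with $v$ fixed, gives $\mathbb EX^\top X\preceq K^2\mathbb E\Gamma$. Hence $\|\mathbb EX^\top X\|_{\rm F}\le Ca$. Applied to the entries of $X^\top X$, it gives
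$$\|X^\top X\|_\mu^2\le Ca^2+4K^2\,\mathbb E\langle XX^\top,\tilde\Gamma\rangle\le Ca^2+Ca\|X^\top X\|_\mu,$$
which proves the claim.

*Step 3.* By (8), both $\|I-\bar R^\top\bar R\|_{\rm F}$ and $\|\bar R-Q\|_{\rm F}$ are at most $Ca$. Expanding $R^\top R=I-S$ gives
$$2\operatorname{sym}(\bar R^\top X)=(I-\bar R^\top\bar R)-S-X^\top X.$$
Since $\|X\|_{\rm op}\le2$, replacing $\bar R$ by $Q$ on the left costs at most $Ca$. Therefore $\|\operatorname{sym}(Q^\top R-I)\|_\mu\le Ca$.

Let $v=Q^\top\psi_1-\mathrm{id}$, which is in $H^1(\mu)$. By (7) and Step 1, both $\|\operatorname{sym}Dv\|_\mu$ and $\|\mathbb EDv\|_{\rm F}$ are at most $C\|u\|_\mu$. Lemma 4 gives $\|D\psi_1-Q\|_\mu\le C\|u\|_\mu$, and (9) finishes the proof. ∎

### A.2 Supporting results and proof of Theorem 2

For regular models we always take $T$ to be the Brenier map from $\gamma$ to $\mu$. It is a smooth gradient [24], and $K^{-1/2}I\preceq DT\preceq K^{1/2}I$ by [20], applied in both directions. Let $\Pi_k$ be the orthogonal projection in $L^2(\gamma;\ell_2)$ onto polynomials of degree at most $k$.

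**Lemma 6.** *Under Assumptions 2 and 3, for $k\ge1$ the map $F=\phi\circ T$ satisfies $\|F-\Pi_kF\|_\gamma\le C/\sqrt k$. For regular models the bound is $C/k$.*

*Proof.* Let $F_m$ be the Hermite component of degree $m$. Then $\sum_mm\|F_m\|_\gamma^2=\|DF\|_\gamma^2\le K^2$, which gives the first bound. Likewise, in the regular case,
$$\sum_mm(m-1)\|F_m\|_\gamma^2=\|D^2F\|_\gamma^2\le2K^4+2d^{-1}\|D^2T\|_\gamma^2.$$
It remains to show that $\|D^2T\|_\gamma^2\le Kd$. We give the calculation, which follows [14].

Put $G=DT$, so that $\log\det G=V(T)-|x|^2/2+\text{const}$. Taking the Laplacian and using $\nabla^2V\succeq0$,
$$K^{-1}\|D^2T\|_{\rm F}^2\le\sum_i\operatorname{tr}[(G^{-1}\partial_iG)^2]\le d+\mathcal L(\operatorname{tr}G),$$
where $\mathcal Lg=\operatorname{tr}(G^{-1}\nabla^2g)-\langle\nabla V(T),\nabla g\rangle$. The cofactor matrix of $G$ is divergence-free, so $\int\theta\,\mathcal Lg\,d\gamma=-\int\langle G^{-1}\nabla g,\nabla\theta\rangle\,d\gamma$ for $\theta\in C_c^\infty$.

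Take $\theta=\chi^2$ with $0\le\chi\le1$, and put $Y=\|\chi D^2T\|_\gamma$. We obtain $Y^2/K\le d+2\sqrt{Kd}\,Y\|\nabla\chi\|_\gamma$. Let $\chi\uparrow1$ with $\|\nabla\chi\|_\gamma\to0$. ∎

**Lemma 7.** *Under Assumptions 1–3 there is a $K\sqrt d$-Lipschitz map $\Psi:\ell_2\to\mathbb R^d$ with $\|\phi-\phi\circ\Psi\circ\phi\|_\mu\le C/\sqrt d$.*

*Proof.* Extend the inverse of $\phi|_{\mathcal Z}$ by Kirszbraun's theorem. The function $g=|\Psi\circ\phi-\mathrm{id}|$ is $(K+1)$-Lipschitz and vanishes on $\mathcal Z$. Thus $(\mathbb Eg)^2/K\le\operatorname{Var}g\le C$, and $\|g\|_\mu\le C$. Finally, $\phi$ is $d^{-1/2}$-Lipschitz. ∎

Write $\|g\|_n^2=n^{-1}\sum_i|g(Z_i)|^2$. Let $\phi_{>p}$ be $\phi$ with its first $p$ coordinates set to zero. Elements of $O(2p)$ act on $\ell_2$ by fixing the remaining coordinates.

**Lemma 8.** *With $t=\|\phi_{>p}\|_n$, there is $U\in O(2p)$ such that*
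$$\frac1n\sum_i|\hat X_i-U\phi(Z_i)|^2\le C\big(t^2+p\|\mathbf E\|_{\rm op}/n\big).$$

*Proof.* Split $\mathbf P=(f(Z_i,Z_j))$ as $\mathbf P_0+\mathbf P_1$. Here $\mathbf P_0=\mathbf X\mathbf X^\top$, and $\mathbf X\in\mathbb R^{n\times2p}$ holds the first $p$ coordinates of the $\phi(Z_i)$, padded with zeros. Then $\mathbf P_1\succeq0$ has trace $nt^2$, and $\lambda:=\lambda_{2p+1}(\mathbf P)\le nt^2/p$.

Let $\mathbf P'$ and $\mathbf A'$ be the best rank-$2p$ approximations of $\mathbf P$ and $\mathbf A$, and let $\hat{\mathbf P}=\hat{\mathbf X}\hat{\mathbf X}^\top$. Weyl's inequality gives $\|\mathbf A-\mathbf A'\|_{\rm op}\le\lambda+\|\mathbf E\|_{\rm op}$. Every eigenvalue of $\mathbf A$ is at least $-\|\mathbf E\|_{\rm op}$, so $\|\hat{\mathbf P}-\mathbf A'\|_{\rm op}\le2\|\mathbf E\|_{\rm op}$.

Hence $\hat{\mathbf P}-\mathbf P'$ has norm at most $2\lambda+4\|\mathbf E\|_{\rm op}$ and rank at most $4p$. Since $\|\mathbf P-\mathbf P'\|_*\le\|\mathbf P_1\|_*$,
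$$\|\hat{\mathbf P}-\mathbf P_0\|_*\le10nt^2+16p\|\mathbf E\|_{\rm op}.$$
Finally,
$$\min_U\|\hat{\mathbf X}-\mathbf XU^\top\|_{\rm F}^2=\operatorname{tr}\hat{\mathbf P}+\operatorname{tr}\mathbf P_0-2\|\mathbf P_0^{1/2}\hat{\mathbf P}^{1/2}\|_*\le\|\hat{\mathbf P}^{1/2}-\mathbf P_0^{1/2}\|_{\rm F}^2\le\|\hat{\mathbf P}-\mathbf P_0\|_*,$$
the last step being the Powers–Størmer inequality [25]. Restoring $\phi_{>p}$ adds at most $t$ to the root mean square error. ∎

**The dictionary.** Consider all candidates $(\tilde\phi,\tilde T,\tilde\Psi)$, with $\tilde\Psi$ as in Lemma 7, whose signature $\Pi_k(\tilde\phi\circ\tilde T)$ takes values in $\mathbb R^{2p}$. Choose a maximal family with $1/k$-separated signatures. Do the same among regular candidates, and let $\mathcal D$ be the union of the two families. Signatures lie in a unit ball of dimension $2p^2$, so $|\mathcal D|\le2(3k)^{2p^2}$. The dictionary depends only on $d$, $N$ and $K$.

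**Proof of Theorem 2.** If $g$ is $C$-Lipschitz, then $\|g\|_n$ is a $C/\sqrt n$-Lipschitz function of the Gaussian vectors generating the $Z_i$. Its second moment is $\|g\|_\mu^2$ and its variance is at most $C/n$. Gaussian concentration gives
$$\mathbb P\big(\big|\|g\|_n-\|g\|_\mu\big|>t+C/\sqrt n\big)\le2e^{-cnt^2}.\tag{10}$$
If $k=0$, apply this to $g=(\mathrm{id}-\mathbb EZ_1)/\sqrt d$ to get $\operatorname{err}\le C$, which suffices.

Let $k\ge1$. Set $\varepsilon=k^{-1/2}+d^{-1/2}$ in case (a), and $\varepsilon=k^{-1}+d^{-1/2}$ in case (b). The signature of the true model has $p$ vector coefficients. After an isometry of $\ell_2$, it takes values in the first $p$ coordinates. Lemma 6 then gives $\|\phi_{>p}\|_\mu\le C\varepsilon$.

Let $\mathcal U$ be a $1/k$-net of $O(2p)$ in operator norm, with $|\mathcal U|\le(3k)^{4p^2}$. For $m=(\tilde\phi,\tilde T,\tilde\Psi)\in\mathcal D$ and $U\in\mathcal U$, define
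$$\psi_{m,U}=\tilde\Psi\circ U\phi,\qquad r_{m,U}=U\phi-\tilde\phi\circ\psi_{m,U},\qquad e_{m,U}=d^{-1/2}(Q\psi_{m,U}+b-\mathrm{id}),$$
where $Q,b$ attain $\Delta(\psi_{m,U})$. The map $\psi_{m,U}$ is $K$-Lipschitz.

Apply (10), with $t=1/k$, to $\phi_{>p}$ and to every $r_{m,U}$ and $e_{m,U}$. By (2) there are at most $\exp(C\sqrt n\log n)$ such functions, and $k\le\log n$. So, with probability at least $1-C/n$, all their empirical and population norms differ by at most $C/k$. Work on this event.

By Lemma 8 and $p/\sqrt N\le N^{-1/4}\le C/k^2$, there is $U\in\mathcal U$ with
$$\Big(\frac1n\sum_i|\hat X_i-U\phi(Z_i)|^2\Big)^{1/2}\le C\varepsilon.\tag{11}$$
The map $x\mapsto x-\tilde\phi(\tilde\Psi(x))$ is $(1+K)$-Lipschitz. Hence, for every $m$, the root mean square objective of Algorithm 1 is within $C\varepsilon$ of $\|r_{m,U}\|_\mu$.

The triple $(U\phi,T,\Psi\circ U^{-1})$ is a candidate. So some $m\in\mathcal D$, regular in case (b), has a signature within $1/k$ of its signature. By Lemma 6, $\|U\phi\circ T-\tilde\phi\circ\tilde T\|_\gamma\le C\varepsilon$. Lemma 7 for $m$, together with the same Lipschitz bound, gives $\|r_{m,U}\|_\mu\le C\varepsilon$.

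The selected candidate $\hat m$ therefore also has $\|r_{\hat m,U}\|_\mu\le C\varepsilon$. Apply Theorem 1 to $\sqrt d\,U\phi$, to $\sqrt d$ times the feature map of $\hat m$, and to $\psi_{\hat m,U}$. In case (b) we obtain $\|e_{\hat m,U}\|_\mu\le C\varepsilon$. In case (a) we obtain $\|e_{\hat m,U}\|_\mu\le C[\log(2+1/\varepsilon)]^{-1/2}$; when $C\varepsilon>1/2$, this follows instead from the Poincaré bound $\Delta\le C\sqrt d$.

Finally, (11) gives $\operatorname{err}(\hat Z,Z)\le\|e_{\hat m,U}\|_n+C\varepsilon\le\|e_{\hat m,U}\|_\mu+C\varepsilon$. ∎

### A.3 Proof of Theorem 3

Constants here are absolute. We add to a kernel a term which changes its metric but almost never changes an edge.

Let $k$ be the least even integer at least $k_0\log n/\log d$, where $k_0\ge12$ is a large constant. Then $k_0\le k\le2k_0\log n/\log d\le\sqrt d$ for $n\ge n_0$. Let $\vartheta$ be $2\pi$ times the standard normal distribution function, and set
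$$\kappa(x,y)=\frac1d\sum_j\cos(\vartheta(x_j)-\vartheta(y_j)),\qquad f_0=\frac14+\frac12e^{-|x-y|^2/d},\qquad f_1=f_0+\frac{\kappa^k}{k^2}.$$
Both kernels are nonnegative definite, with values in $[0,1]$. Their metrics are $I/d$ and $d^{-1}\operatorname{diag}(1+\vartheta'(x_j)^2/k)$ respectively.

Put $\zeta(t)=\int_0^t(1+\vartheta'^2/k)^{1/2}$, acting coordinatewise on vectors, and let $\xi_i\sim\gamma$ be independent. Model 0 has positions $Z_i^0=\xi_i$ and kernel $f_0$. Model 1 has positions $Z_i^1=\zeta(\xi_i)$ and kernel $f_1(\zeta^{-1}x,\zeta^{-1}y)$. Both have $\mathbf H_z=I/d$.

*The assumptions hold.* The first three derivatives of $\zeta-\mathrm{id}$ are uniformly $O(1/k)$. The law of $Z_i^1$ is therefore a product of laws whose potentials have second derivative $1+O(1/k)$, and is regular. Assumption 1 holds on $\{|\xi|\le2\sqrt d\}$ and on its image under $\zeta$, because of the Gaussian term. That term also satisfies the curvature bound, by (3).

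The added term has feature map $k^{-1}a^{\otimes k}$, where $a(x)=d^{-1/2}(\cos\vartheta(x_j),\sin\vartheta(x_j))_j$. This is a unit vector with $|\partial_va|^2+\sum_j|\partial_j\partial_va|^2\le C|v|^2/d$. First derivatives of $a$ are orthogonal to $a$, so terms with first derivatives in different pairs of tensor slots are orthogonal. Hence
$$k^{-1}|\partial_j\partial_v(a^{\otimes k})|\le|\partial_j\partial_va|+2|\partial_ja||\partial_va|.$$
Squaring and summing over $j$ gives $C|v|^2/d$. The coordinatewise map $\zeta^{-1}$ has bounded first and second derivatives, so it preserves this bound.

*The graphs are indistinguishable.* The variable $\kappa(\xi_1,\xi_2)$ is an average of $d$ independent symmetric variables bounded by one. Comparison with Gaussian moments gives $\mathbb E\kappa^k\le(k/d)^{k/2}\le d^{-k/4}\le n^{-3}$. Using the same $\xi_i$, the two graphs can be coupled to coincide with probability at least $1-1/n$.

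*The positions are separated.* Write $\zeta(t)=t+q_k(t)/k$. The odd, uniformly bounded functions $q_k$ converge uniformly to the bounded nonconstant function $\frac12\int_0^t\vartheta'^2$. For large $k_0$, the vector $(\xi_1,q_k(\xi_1))\in\mathbb R^{2d}$ is therefore centred and $C$-subgaussian, with covariance at least $cI$.

By [26, Thm 4.6.1], if $d\le cn$ with $c$ small, the matrix with rows $(\xi_i,q_k(\xi_i))$ has least singular value at least $c\sqrt n$, with probability $1-o(1)$. On that event, all $2d$ singular values of the matrix $[Z^0,Z^1]$ are at least $c\sqrt n/k$.

Suppose one $\hat Z$ has affine error at most $r$ for both configurations. Then $[Z^0,Z^1]$ is within squared Frobenius distance $2ndr^2$ of a matrix of rank at most $d+1$. Thus $2ndr^2\ge(d-1)c^2n/k^2$, so $r\ge c/k$. The probabilities of error at least $c/k$ under the two models consequently sum to at least $1-o(1)$. ∎

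### A.4 Supporting results and proof of Theorem 4

Fix $\delta\le1/10$, the reciprocal of an integer, such that $11\delta<\alpha$ and the binary entropy of $2\delta$ is less than $\alpha$. Constants, and the word "bounded", may now depend on $\lambda$ and $\delta$. We take $d$ large. For binary vectors, $|\cdot|$ is Hamming weight and addition is modulo two.

At most $\delta d$ inputs of $F$ feed more than $\lambda^2/\delta$ outputs. Let $F_0(s)$ be the value of $F$ after setting those inputs to zero. Inverting $F_0$ with probability $\pi$ inverts $F$ with probability at least $2^{-\delta d}\pi$. Let $\mathsf n(s)$ be the number of preimages of $F_0(s)$.

**Lemma 9.** *There are $r\ge0$, a set $\mathcal S\subset\{0,1\}^d$ of density at least $\delta/2$, and a binary matrix $\mathsf L$ with at most $r+8\delta d$ rows and bounded row and column weights, with the following property. Put $G(s)=(F_0(s),\mathsf Ls)$. For all $s\in\mathcal S$ and $s'\in\{0,1\}^d$,*
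$$\mathsf n(s)\ge2^r,\qquad|s+s'|\le C|G(s)+G(s')|.$$

*Proof.* By pigeonhole, for some $r\in[0,d]$ the set where $2^r\le\mathsf n\le2^{r+\delta d}$ has density at least $\delta$.

Bounded-degree bipartite expanders [27] supply $\delta'\in(0,1/2)$ and a matrix $\mathsf L_1$, with at most $\delta d$ rows and bounded weights, such that $|\mathsf L_1w|\ge|w|$ whenever $|w|\le\delta'd$. This handles pairs with $|s+s'|\le\delta'd$.

Choose $0<\beta\le\delta/4$ so small that Hamming balls of radius $2\beta d$, in dimension at most $2\lambda d$, have at most $2^{\delta d}$ points. Let $\mathsf n^+(s)$ count the $s'$ with $|F_0(s)+F_0(s')|\le\beta d$. Grouping $s$ by its image gives $\mathbb E[\mathsf n^+/\mathsf n]\le2^{\delta d}$. After discarding density $2^{-\delta d}$ from our set, we may assume that $\mathsf n^+\le2^{r+3\delta d}$ on it.

Let $\mathsf L_2$ have $r_2=\lceil r+6\delta d\rceil\le2d$ independent rows, each a sum of $t$ independent uniform coordinate vectors, with $t$ a large odd constant. If $|w|>\delta'd$, a row annihilates $w$ with probability
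$$\tfrac12\big(1+(1-2|w|/d)^t\big)\le2^{-1+\delta/2}.$$
Hence $\mathbb P(|\mathsf L_2w|\le2\beta d)\le2^{-r_2+5\delta d/2}$.

Call $s$ bad if some $s'$ counted by $\mathsf n^+(s)$ has $|s+s'|>\delta'd$ and $|\mathsf L_2(s+s')|\le2\beta d$. Each $s$ in our set is bad with probability at most $2^{-\delta d/2}$. With probability $1-o(1)$, the remaining points form a set $\mathcal S$ of density at least $\delta/2$.

Delete each row of $\mathsf L_2$ that uses a coordinate chosen at least $D$ times by other rows. The expected number deleted is at most $4t^2d/D$. For a large constant $D$, at most $\beta d$ rows are deleted with probability at least $1/2$. Fix an outcome with both properties, and stack the remaining rows with $\mathsf L_1$. If $s\in\mathcal S$ and $|s+s'|>\delta'd$, then $|G(s)+G(s')|>\beta d$, as required. ∎

**Lemma 10.** *For every $P:\{0,1\}^t\to\{0,1\}$ there are $\Lambda_P>0$ and a smooth map $\chi_P$ from $[0,1]^t$ to a Euclidean space with $D\chi_P^\top D\chi_P=\Lambda_PI$. Two distinct points have the same image if and only if they are vertices with the same value of $P$.*

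*Proof.* Extend $P$ multilinearly and put $q(y)=\sum_jy_j(1-y_j)$. The map $\chi_0(y)=(P(y),q(y),q(y)y)$ has exactly the stated coincidences.

For large $\Lambda_P$, the field $\Lambda_PI-D\chi_0^\top D\chi_0$ is a Riemannian metric near the cube. By Nash's theorem [28] it is induced by a smooth map $w$ into a Euclidean space. Compose each coordinate of $w$ with a smooth unit-speed plane curve which passes through the origin at the finitely many values that coordinate takes on the vertices. The resulting map $w_1$ induces the same metric and vanishes on all vertices. Take $\chi_P=(\chi_0,w_1)$. ∎

Write $s(z)=(\mathbf 1\{z_j>0\})_j$.

**Lemma 11.** *There are a constant $a>0$, a $C$-flat map $\chi$, and a set $I(z)\subset\{1,\dots,d\}$ depending only on the magnitudes $|z_j|$, such that:*

1. *$|z-z'|\le C|\chi(z)-\chi(z')|$ whenever $s(z)\in\mathcal S$;*
2. *$\chi(z)$ is determined by the magnitudes, the signs on $I(z)$, and $G(s(z))$;*
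3. *$I(z)\supset\{j:|z_j|<a\}$ and $\gamma(|I|>\delta d)\le\delta/16$.*

*Proof.* Write the output bits of $G$ as $P_l(s_{I_l})$. The index sets $I_l$ have bounded size, and each index lies in boundedly many of them. Let $I(z)$ consist of the indices with $|z_j|\notin[3a,1/a]$, together with every $I_l$ containing an index with $|z_j|<a$. Then $\mathbb E_\gamma|I|\le Cad$, with $C$ independent of $a$. Fix $a$ small enough for property 3.

Choose smooth functions on $\mathbb R$, with bounded first and second derivatives, as follows.

- $b$ is nondecreasing, $b(-t)=1-b(t)$, and $b=1$ on $[a,\infty)$.
- $g$ is even, $0\le g'\le\frac12$ on $[0,\infty)$, and $g'=\frac12$ on $[a/2,\infty)$.
- $h$ is odd, $|h'|\le\frac12$, and $h\ge0$ on $[0,\infty)$. It equals $t/2$ on $[0,a]$, vanishes on $[3a,1/a]$, and eventually has slope $\frac12$.
- $\omega$ is a unit-speed plane curve with $\omega(t)=(|t|,0)$ for $|t|\ge a/2$. It arrives along a ray, turns through a small loop, and leaves along the same ray.

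Take a constant $\tau>0$ small enough that the even functions
$$\sigma_j=\Big(1-g'^2-h'^2-\tau^2b'^2\sum_{l:\,j\in I_l}\Lambda_{P_l}\Big)^{1/2}$$
are at least $1/2$. With $b$ acting coordinatewise, define
$$\chi(z)=\Big(\big(\tau\chi_{P_l}(b(z_{I_l}))\big)_l,\ \big(g(z_j),\,h(z_j),\,\omega(\textstyle\int_0^{z_j}\sigma_j)\big)_j\Big).$$
Then $D\chi^\top D\chi=I$. Each block has bounded second derivatives and boundedly many arguments, and each coordinate enters boundedly many blocks. So $\chi$ is $C$-flat.

If $|z_j|\in[3a,1/a]$, block $j$ does not depend on the sign of $z_j$. If $|z_j|\ge a$ throughout $I_l$, block $l$ is evaluated at a vertex and depends only on the value of $P_l$. This proves property 2.

For property 1, let $w_j=\mathbf 1\{|b(z_j)-b(z_j')|\ge1/2\}$ and $s=s(z)$. By compactness and Lemma 10, there is $c>0$ such that $|\chi_{P_l}(y)-\chi_{P_l}(y')|<c$ leaves two possibilities. Either $|y-y'|_\infty<1/2$, or $y,y'$ are at sup-distance less than $1/4$ from vertices with equal $P_l$. When $y=b(z_{I_l})$ and $y'=b(z'_{I_l})$, both possibilities imply that output $l$ agrees on $s$ and $s+w$. By Lemma 9,
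$$|w|\le C|G(s)+G(s+w)|\le C|\chi(z)-\chi(z')|^2.\tag{12}$$

Put $\epsilon_j=|g(z_j)-g(z_j')|+|h(z_j)-h(z_j')|$. Since $h$ is odd and nonnegative on $[0,\infty)$, replacing both arguments by their magnitudes does not increase $\epsilon_j$. Hence $\big||z_j|-|z_j'|\big|\le C\epsilon_j$, using $h$ if both magnitudes are at most $a$, and $g$ otherwise.

If the signs differ, we must also bound $t=\min(|z_j|,|z_j'|)$. When $t\le a$, or $t$ exceeds a large constant, $t\le Ch(t)\le C\epsilon_j$. In the remaining case $t\le C$ and $w_j=1$. Thus $|z_j-z_j'|^2\le C(\epsilon_j^2+w_j)$ in all cases. Sum over $j$ and use (12). ∎

**Proof of Theorem 4.** Take $\mu=\gamma$ and $f(x,y)=\exp(-|\chi(x)-\chi(y)|^2/2d)$. Assumption 2 follows from (3). By Lemma 11, Assumption 1 holds on $\mathcal Z=\{s(z)\in\mathcal S,\ |z|\le2\sqrt d\}$, which has probability at least $\delta/4$. Suppose a circuit as in the theorem exists. Its size is at least its number of inputs, so $n\le2^{cd}$.

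*Decoding one point.* Let $z\sim\gamma$, and suppose $\chi(z)$ is given. Place $z$ at a uniform index $i$ among $n-1$ fresh Gaussian points, sample the graph, and run the circuit. Regress the known $Z_j$ affinely on the $\hat Z_j$, $j\ne i$, and let $\hat z$ be the prediction at $\hat Z_i$.

In the regression on all $n$ points, let $e_i$ be the residuals and $h_i$ the leverages. Then $\sum_ih_i\le d+1$, and $z-\hat z=e_i/(1-h_i)$ when $h_i<1$. With probability at least $1-\varepsilon$, $\sum_i|e_i|^2\le\varepsilon^2nd$. The index $i$ is independent of the assembled sample, so
$$\mathbb P\big(h_i>\tfrac12\ \text{ or }\ |\hat z-z|^2>\tfrac12\delta a^2d\big)\le\varepsilon+\frac{2(d+1)}n+\frac{8\varepsilon^2}{\delta a^2}\le\frac\delta8,$$
provided $\varepsilon$ is small and $K$ is large.

To implement this with a circuit, simulate the Gaussian variables and the blocks of $\chi$ to accuracy $n^{-10}$. The blocks come from a fixed finite list of smooth functions of boundedly many arguments, so tables of size $n^{O(1)}$ suffice. Perform the regression in exact rational arithmetic. Rounding changes the law of the graph by $o(1)$ in total variation, and changes $\hat z$ by $o(1)$ when the graphs agree and $h_i\le1/2$.

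If $|\hat z-z|^2\le\delta a^2d$ and $|I(z)|\le\delta d$, then $|s(\hat z)+s(z)|\le2\delta d$. Let $\pi(s)$ be the probability, given $s(z)=s$, that the implemented procedure has $|I|\le\delta d$ and $|s(\hat z)+s|\le2\delta d$. We have shown that $\mathbb E\pi(s)\ge1-\delta/4$. Therefore $\mathbb E[\mathbf 1_{\mathcal S}(s)\pi(s)]\ge\delta/4$.

*Inverting $F_0$.* Given $y$, sample Gaussian magnitudes, form $I$, and stop if $|I|>\delta d$. Guess the value of $\mathsf Ls$ and the signs on $I$ uniformly. Compute the corresponding value of $\chi$ by property 2 of Lemma 11, and run the decoder. Then search the Hamming ball of radius $2\delta d$ around $s(\hat z)$ for a preimage of $y$.

Signs and magnitudes are independent under $\gamma$. So, for each $s\in\mathcal S\cap F_0^{-1}(y)$, the guesses match $s$ and the search succeeds with probability at least $2^{-r-9\delta d}\pi(s)$. These events are disjoint, because Lemma 9 shows that distinct such $s$ have distinct $\mathsf Ls$. Averaging over $y$, the success probability is at least
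$$2^{-r-9\delta d}\,\mathbb E[\mathsf n(s)\mathbf 1_{\mathcal S}(s)\pi(s)]\ge\tfrac\delta4\,2^{-9\delta d}.$$

We can therefore invert $F$ with probability at least $\frac\delta42^{-10\delta d}>2^{-\alpha d}$, and the random bits can be fixed by averaging. The circuit has size at most $2^{Ccd}+d^{O(1)}\sum_{j\le2\delta d}\binom dj$. For small $c$ this is less than $2^{\alpha d}$, contradicting Hypothesis L. ∎
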